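# An Elementary Proof of Consistency for Learning Latent and Hierarchical Structures in Cognitive Diagnosis Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cognitive Diagnosis Models (CDMs) explain test responses by a small number of binary latent attributes. Ma, Ouyang and Xu (2023) showed that one penalized likelihood fit consistently recovers the number of latent classes of a hierarchical CDM, its parameters, and the equalities among its item parameters. Their proof rests on an earlier identifiability theorem, bracketing entropy, a large deviation inequality and a rate theorem for M-estimators. This paper gives a short proof of the whole theorem that uses none of these. A matrix inversion bounds the error in the parameters by the error in the response distribution. The rest follows from Pinsker's inequality, a comparison with the true parameter, and two directional derivatives. The likelihood rate assumption of the original theorem is not needed.

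## 1 Introduction

Cognitive Diagnosis Models (CDMs) are latent class models in which each class is a profile of mastered and unmastered skills. Two kinds of structure set them apart from general latent class models. Prerequisite relations among the skills rule out some profiles (Templin and Bradshaw, 2014), and each item treats profiles alike when they agree on the skills it measures. Learning a CDM from data therefore involves deciding which classes are present and which item parameters are equal.

Both questions have been approached through penalized likelihood. For the first, Huang et al. (2017) penalized the logarithms of the proportions in a Gaussian mixture, and Gu and Xu (2019) used a truncated logarithm to select attribute profiles for a given $Q$-matrix. For the second, Chen et al. (2017) penalized differences of item parameters. More recently, Xu et al. (2026) merged item parameters after an initial fit, which they assume to be root-$N$ consistent.

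Ma, Ouyang and Xu (2023) treated the two questions together, combining the log penalty with the truncated Lasso penalty of Shen et al. (2012). Their main result, Theorem 3, states that the resulting estimator is consistent in both respects. Its proof has three cases. Overfitting is handled by an assumed rate for the likelihood ratio. Underfitting is handled by the inequality of Wong and Shen (1995), with identifiability and entropy results from Gu and Xu (2019). The remaining case follows Xu and Shang (2018) and uses Theorem 3.2.5 of van der Vaart and Wellner (1996). We know of no other proof.

In this paper we prove the theorem from two observations. First, the data form a multinomial table, so the deviance controls both the fitted distribution and the score. Second, the identifiability conditions survive the deletion of an item: the remaining items still contain two disjoint sets that each distinguish all classes. This yields a Lipschitz bound for the parameters, which excludes underfitting and also gives consistency and the root-$N$ rate.

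Section 2 fixes the model. Section 3 states the theorem and relates the argument to earlier work, and Section 4 discusses its scope. The complete proof is in the supplementary material below.

## 2 Model Setup

We write $[n]=\{1,\dots,n\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute values of the entries.

### 2.1 Hierarchical Cognitive Diagnosis Models

Consider a test with $J$ binary items, and number the attribute profiles permitted by the true hierarchy as $1,\dots,M_0$. Profile $k$ has proportion $\pi^0_k>0$. Given this profile, the responses are independent, and item $j$ is answered positively with probability $\theta^0_{jk}\in(0,1)$. We write $\eta^0=(\pi^0,\Theta^0)$ for the true parameter and observe $N$ independent response vectors $R_1,\dots,R_N$.

### 2.2 CDMs as Latent Class Models

For a parameter $\eta=(\pi,\Theta)$ with any number of classes, let $\theta_m$ be the $m$th column of $\Theta$, and put

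$$
p_\eta(r)=\sum_m\pi_m\prod_{j=1}^J\theta_{jm}^{r_j}(1-\theta_{jm})^{1-r_j},\qquad r\in\{0,1\}^J.
$$

The true distribution $p^0=p_{\eta^0}$ is positive at every $r$. The fitted model has $M\ge M_0$ classes, with $\pi$ in the probability simplex and $\Theta\in[0,1]^{J\times M}$. We regard $\eta^0$ as a point of this model by adding classes of proportion zero. As in Ma et al. (2023), $J$, $M$ and $\eta^0$ stay fixed as $N\to\infty$.

## 3 Regularized Estimation Method

### 3.1 The Estimator

Let $\lambda_1,\lambda_2\ge0$ and $\tau,\rho_N>0$ be tuning parameters depending on $N$. Class $k$ is *selected* if $\pi_k>\rho_N$. The estimator $\hat\eta=(\hat\pi,\hat\Theta)$ of Ma et al. (2023) maximizes

$$
\sum_{i=1}^N\log p_\eta(R_i)-\lambda_1\sum_{k=1}^M\log\max(\pi_k,\rho_N)-\lambda_2T(\eta), \tag{1}
$$

where

$$
T(\eta)=\sum_{j=1}^J\ \sum_{k<l\text{ both selected}}\min\big(|\theta_{jk}-\theta_{jl}|,\tau\big).
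$$

A maximizer exists because (1) is upper semicontinuous on a compact set. Our proof applies unchanged to a maximizer over $\Theta\in(0,1)^{J\times M}$.

Let $\hat M$ be the number of classes selected by $\hat\eta$. Let $\hat S$ be the set of triples $(j,k,l)$ with $k<l$ both selected and $\hat\theta_{jk}=\hat\theta_{jl}$. Let $S^0$ be the set of triples with $k<l\le M_0$ and $\theta^0_{jk}=\theta^0_{jl}$. We write $\hat S\sim S^0$ if these sets agree after the fitted classes are relabeled.

### 3.2 Theoretical Properties

We begin with the identifiability conditions. Put $\theta_j^+=\max_{k\le M_0}\theta^0_{jk}$ and $\Gamma_{jk}=\mathbb I\{\theta^0_{jk}=\theta^+_j\}$. For an item set $S$, write $k\succeq_S l$ if $\Gamma_{jk}\ge\Gamma_{jl}$ for all $j\in S$. Call $S$ *separating* if the columns of $\Gamma$, restricted to the rows in $S$, are distinct. In that case $\succeq_S$ is a partial order.

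**Assumption 1.** There are disjoint separating item sets $S_1$ and $S_2$ with the following property. Whenever $k\ne l$ and $k\succeq_{S_i}l$ for $i=1$ or $2$, some item $j\notin S_1\cup S_2$ has $\Gamma_{jk}\ne\Gamma_{jl}$.

This assumption is contained in the first two of the three conditions of Gu and Xu (2019, Theorem 1), all of which Ma et al. (2023) assume.

**Theorem 1 (consistency).** *Suppose that Assumption 1 holds, that $\rho_N=O(N^{-d})$ for some $d>1/2$, and that*

$$
\lambda_1|\log\rho_N|\to\infty,\qquad \lambda_1|\log\rho_N|=o(N),\qquad \lambda_2\tau=o(\lambda_1|\log\rho_N|). \tag{2}
$$

*Then $\mathbb P(\hat M\ne M_0)\to0$. After relabeling, the proportions and item parameters of the selected classes converge in probability to $(\pi^0,\Theta^0)$. If in addition*

$$
\lambda_1=O(\sqrt N),\qquad \lambda_2/\sqrt N\to\infty,\qquad \tau\to0,\qquad \tau\sqrt N\to\infty, \tag{3}
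$$

*then their error is $O_p(N^{-1/2})$, and $\mathbb P(\hat S\nsim S^0)\to0$.*

Theorem 1 contains Theorem 3 of Ma et al. (2023), for the following reasons.

- They require $N^{1-\delta}/|\log\rho_N|=o(\lambda_1)$ for some $\delta\in(1/2,1]$, which implies the first condition in (2). The other two conditions in (2) are theirs.
- Their further conditions are $\lambda_1=o(\sqrt N)$, $\lambda_2\tau=o(\sqrt N)$, $\lambda_2/\sqrt N\to\infty$ and $\tau\sqrt N\to\infty$. The middle two force $\tau\to0$, so (3) holds.
- They take $\rho_N=O(N^{-d})$ with $d\ge1$. This choice is made where the penalty is introduced and is used in their proof, although their theorem does not repeat it. Section S2 shows that the conclusion can fail at $d=1/2$.

**Remark 1.** The proof also fills in three points that the original argument passes over. A class whose proportion barely exceeds $\rho_N$ incurs almost no penalty, so such classes must be excluded (Step 2). The root-$N$ rate requires a quantitative form of identifiability (Lemma 1). Finally, the penalty terms involving a single item parameter can have derivatives that cancel, so the direction of perturbation must be chosen with care (Step 5).

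**Remark 2.** Several ingredients are borrowed. Recovering an item's parameters from two disjoint blocks of other items goes back to Anderson (1954). That two full-rank blocks after the deletion of any item suffice for identifiability is recorded by Gordon and Schulman (2021, Section 5), and parallels the condition of Anderson and Rubin (1956) in factor analysis. Gordon et al. (2021, 2023) give quantitative bounds when sufficiently many items each take distinct values on all classes. Our triangular polynomials are the transformed $T$-matrix rows of Xu (2017) and Gu and Xu (2020). Comparing the score with the slope of a penalty is the method of Fan and Li (2001), which Ma et al. (2023) also use for the item parameters. What we add is the link from Assumption 1 to item deletion, the direct proof of Lemma 1, and the reduction of the theorem to that lemma and classical multinomial bounds.

## 4 Discussion

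The proof uses only two properties of $\hat\eta$: it is a local maximizer of (1), and its objective value is at least that of $\eta^0$. Theorem 1 therefore holds for every such point. Sampling variation enters only through the mean of Pearson's statistic. Our constants depend on $J$, $M$ and $\eta^0$, so growing dimensions would need further work. We also do not address whether an EM algorithm reaches such a point.

---

# Supplementary Material

Section S1 proves the theorem. Section S2, which the proof does not use, shows why the threshold must be restricted. The letters $c$ and $C$ denote positive constants that depend only on $J$, $M$ and $\eta^0$ and may change from line to line.

## S1 Proof for Theorem 1

### S1.1 Stability of the Parameters

**Lemma 1.** *Under Assumption 1, every $\eta\in[0,1]^{M_0}\times[0,1]^{J\times M_0}$ satisfies, after its classes are relabeled,*

$$
\|\eta-\eta^0\|_\infty\le C\|p_\eta-p^0\|_1.
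$$

*The proportions in $\eta$ need not sum to one.*

*Proof.* We first record two facts about separating sets.

(a) *A separating set $S$ has dual polynomials:* multilinear polynomials $u_1,\dots,u_{M_0}$ in $(x_j)_{j\in S}$ with $u_k(\theta^0_l)=\mathbb I\{k=l\}$. Indeed,

$$
f_k(x)=\prod_{j\in S:\ \Gamma_{jk}=0}(\theta_j^+-x_j)
$$

is nonzero at $\theta^0_l$ exactly when $k\succeq_S l$. If the classes are listed in an order extending $\succeq_S$, the matrix $(f_k(\theta^0_l))$ is triangular with nonzero diagonal. Inverting it gives the $u_k$.

(b) *For every $j$, the set $[J]\setminus(S_2\cup\{j\})$ is separating.* If $j\notin S_1$, it contains $S_1$. If $j\in S_1$, two columns of $\Gamma$ that agree on $S_1\setminus\{j\}$ are comparable under $\succeq_{S_1}$. By Assumption 1, they differ at an item outside $S_1\cup S_2$.

Now put $\varepsilon=\|p_\eta-p^0\|_1$. Since $\|\eta-\eta^0\|_\infty\le1$, we may assume that $\varepsilon$ is below a small constant. A multilinear polynomial $f$ satisfies $\sum_r f(r)p_\eta(r)=\sum_m\pi_mf(\theta_m)$. Hence, for each fixed such $f$,

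$$
\sum_m\pi_mf(\theta_m)=\sum_m\pi^0_mf(\theta^0_m)+O(\varepsilon). \tag{4}
$$

Let $u_k$ and $v_k$ be dual polynomials for $S_1$ and $S_2$. Fix $j\notin S_2$, and let $w_l$ be dual polynomials for the set in (b). Define bounded $M_0\times M_0$ matrices by

$$
W_{lm}=\pi_mw_l(\theta_m),\qquad V_{mk}=v_k(\theta_m),\qquad E_{mk}=v_k(\theta_m)(\theta_{jm}-\theta^0_{jk}).
$$

The products $w_lv_k$ and $w_lv_k\cdot(x_j-\theta^0_{jk})$ are multilinear, because their factors involve disjoint variables. Applying (4) to them gives

$$
WV=\operatorname{diag}(\pi^0)+O(\varepsilon),\qquad WE=O(\varepsilon).
$$

Thus $W^{-1}=V(WV)^{-1}$ exists and is bounded, and so $E=O(\varepsilon)$. The same argument applies with $S_1$ and $S_2$ exchanged. Every item lies outside one of these two sets, so

$$
u_k(\theta_m)v_k(\theta_m)(\theta_m-\theta^0_k)=O(\varepsilon)\qquad\text{for all }k,m.
$$

By (4) with $f=u_kv_k$, each $k$ has an $m$ with $|u_k(\theta_m)v_k(\theta_m)|\ge\pi^0_k/(2M_0)$. For this $m$ we get $\theta_m=\theta^0_k+O(\varepsilon)$. The true columns are distinct, so $k\mapsto m$ is a permutation, and we relabel to make it the identity. Finally, (4) with $f=u_k$ gives $\pi_k=\pi^0_k+O(\varepsilon)$. ∎

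### S1.2 The Deviance

Let $\hat p$ be the empirical distribution of the responses, and let

$$
D(\eta)=N\sum_r\hat p(r)\log\frac{\hat p(r)}{p_\eta(r)}
$$

be half the deviance. Maximizing (1) is the same as minimizing a sum of nonnegative terms,

$$
F(\eta)=D(\eta)+\lambda_1\sum_{k\text{ selected}}\log(\pi_k/\rho_N)+\lambda_2T(\eta).
$$

Pinsker's inequality and the inequality $\log x\le x-1$ give, respectively, the two bounds

$$
\frac N2\|\hat p-p_\eta\|_1^2\ \le\ D(\eta)\ \le\ N\sum_r\frac{(\hat p(r)-p_\eta(r))^2}{p_\eta(r)}. \tag{5}
$$

At $\eta^0$ the right side has mean $2^J-1$, so $D(\eta^0)=O_p(1)$.

Suppose that $p_\eta\ge p^0/2$, and move $\eta$ within the parameter space in a direction whose entries lie in $[-1,1]$. The derivative $\dot p$ of $p_\eta$ is bounded and sums to zero. By (5), the derivative of $D$ therefore satisfies

$$
|\dot D|=N\left|\sum_r\frac{p_\eta(r)-\hat p(r)}{p_\eta(r)}\,\dot p(r)\right|\le C\sqrt{ND(\eta)}. \tag{6}
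$$

### S1.3 Consistency

Write $L=|\log\rho_N|$, $a=\lambda_1L$ and $\hat D=D(\hat\eta)$. The abbreviation "w.h.p." means with probability tending to one. Label the fitted classes so that $\hat\pi_1\ge\dots\ge\hat\pi_M$. Comparison with the true parameter gives, by (2),

$$
\hat D\le F(\hat\eta)\le F(\eta^0)\le D(\eta^0)+M_0a+JM^2\lambda_2\tau=(M_0+o_p(1))\,a. \tag{7}
$$

By (5), the triangle inequality and $a=o(N)$,

$$
\|p_{\hat\eta}-p^0\|_1\le\sqrt{2\hat D/N}+O_p(N^{-1/2})=o_p(1). \tag{8}
$$

In particular, (6) applies at $\hat\eta$ w.h.p.

**Step 1: no underfitting.** Apply Lemma 1 to the first $M_0$ fitted classes, with $\hat\pi_{M_0}$ replaced by zero. The discarded mass is at most $M\hat\pi_{M_0}$, so

$$
\min_{k\le M_0}\pi^0_k\le C\big(\|p_{\hat\eta}-p^0\|_1+M\hat\pi_{M_0}\big).
$$

By (8), $\hat\pi_{M_0}\ge c$ w.h.p. The first $M_0$ classes are then selected, and their log penalties contribute at least $M_0\lambda_1(L+\log c)=(M_0-o(1))a$ to $F(\hat\eta)$.

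**Step 2: no overfitting.** Work on the event that Step 1 and (6) apply and $\hat D\le(M_0+1)a$, which holds w.h.p. Suppose that a class $k>M_0$ is selected. Moving a little mass from class $k$ to class $1$ changes neither the selected set nor $T$, and it cannot decrease $F$. By (6),

$$
0\le C\sqrt{Na}+\frac{\lambda_1}{\hat\pi_1}-\frac{\lambda_1}{\hat\pi_k}.
$$

Since $\hat\pi_1\ge1/M$, $\lambda_1=a/L$ and $a\to\infty$, it follows that for large $N$

$$
1/\hat\pi_k\le M+CL\sqrt{N/a}\le L\sqrt N.
$$

As $L\ge d\log N-O(1)$, class $k$ contributes a further

$$
\lambda_1\log(\hat\pi_k/\rho_N)\ge\lambda_1\Big(L-\log L-\tfrac12\log N\Big)\ge\Big(1-\frac1{2d}-o(1)\Big)a
$$

to $F(\hat\eta)$. Because $d>1/2$, this and Step 1 contradict (7) w.h.p. Hence $\mathbb P(\hat M\ne M_0)\to0$.

**Step 3: consistency of the parameters.** Apply Lemma 1 to the first $M_0$ fitted classes and relabel them accordingly. Let $e$ be the largest absolute error in their proportions and item parameters. W.h.p. the other classes have total mass at most $M\rho_N=o(N^{-1/2})$. Thus (8) gives

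$$
e\le C\sqrt{\hat D/N}+O_p(N^{-1/2})=o_p(1). \tag{9}
$$

This proves the first part of the theorem. From now on, assume (3) as well.

**Step 4: the root-$N$ rate.** Since $e=o_p(1)$ and $\tau\to0$, w.h.p. we have, for all $j$ and all $k,l\le M_0$,

$$
\theta^0_{jk}\ne\theta^0_{jl}\quad\Longrightarrow\quad|\hat\theta_{jk}-\hat\theta_{jl}|>\tau. \tag{10}
$$

These pairs contribute the maximal amount $\tau$ to $T(\hat\eta)$, and the other pairs contribute nothing to $T(\eta^0)$. Hence $T(\hat\eta)\ge T(\eta^0)$. The inequality $F(\hat\eta)\le F(\eta^0)$ now gives

$$
\hat D\le D(\eta^0)+\lambda_1\sum_{k\le M_0}\log\frac{\pi^0_k}{\hat\pi_k}\le O_p(1)+C\lambda_1e\le O_p(1)+O(1)\sqrt{\hat D}.
$$

The second inequality uses $\hat\pi_k\ge c$, and the third uses (9) and $\lambda_1=O(\sqrt N)$. Therefore $\hat D=O_p(1)$, and (9) gives $e=O_p(N^{-1/2})$.

**Step 5: the equality pattern.** By (10), $\hat S\subseteq S^0$ w.h.p. For the reverse inclusion, fix an item $j$ and a maximal set $G\subseteq[M_0]$ on which $\theta^0_{jk}$ is constant. The estimates $\hat\theta_{jk}$, $k\in G$, differ by at most $2e$. This is less than $\tau$ w.h.p., because $\tau\sqrt N\to\infty$.

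Suppose that these estimates are not all equal. Lower all those that attain their maximum by the same small $t>0$. Each term of $T$ that pairs a lowered entry with an unlowered entry of $G$ decreases by $t$, and there is at least one such term. Terms that pair $G$ with its complement remain equal to $\tau$ by (10), and no other term changes. Since $F$ cannot decrease, (6) gives

$$
\lambda_2\le C\sqrt{N\hat D}=O_p(\sqrt N).
$$

This event has probability tending to zero, because $\lambda_2/\sqrt N\to\infty$. There are finitely many pairs $(j,G)$, so $\mathbb P(\hat S\nsim S^0)\to0$. ∎

## S2 The Restriction on the Threshold

Take one attribute, four items and two equally likely classes, with all item parameters equal to $0.2$ in one class and $0.8$ in the other. The conditions of Gu and Xu (2019) hold with $S_1=\{1\}$ and $S_2=\{2\}$. Let $M=3$, $\lambda_1=1$, $\lambda_2=0$ and $\rho_N=N^{-1/2}$. Then (2) holds, but we show that $\mathbb P(\hat M\ne2)$ does not tend to zero.

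Fix $t>1$. For $N$ with $t\rho_N\le1/2$, form $\eta'$ by scaling the true proportions by $1-t\rho_N$ and adding a class with proportion $t\rho_N$ and all item parameters $0.5$. The vector $\sqrt N(p_{\eta'}-p^0)$ does not depend on $N$ and sums to zero. By the multinomial central limit theorem, the event $\|\hat p-p_{\eta'}\|_1<\rho_N$ has a positive limiting probability. On this event, (5) gives

$$
F(\eta')\le 2L+\log t+C.
$$

Next, consider the polynomial

$$
g(p)=\det\sum_r p(r)\,(1,r_1,r_1r_2)^\top(1,r_3,r_3r_4).
$$

Each class contributes a matrix of rank at most one to the sum. Hence $|g(p_\eta)|\le C\rho_N$ if $\eta$ selects only two classes. On the other hand, $g(p_{\eta'})$ equals $\pi'_1\pi'_2\pi'_3$ times the squared Vandermonde determinant of $(0.2,0.8,0.5)$, so it is at least $ct\rho_N$.

Since $g$ is Lipschitz on the simplex, on the event above $\hat M=2$ forces $\|\hat p-p_{\hat\eta}\|_1\ge(ct-C)\rho_N$. Step 1 remains valid here, as it uses only (2) and $\rho_N\to0$. Together with (5), it shows that for large $t$, outside an event of vanishing probability, $\hat M=2$ forces

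$$
F(\hat\eta)\ge2L+\tfrac12(ct-C)^2-C.
$$

The constants do not depend on $t$. For a sufficiently large fixed $t$, this bound exceeds $F(\eta')$, contradicting the minimality of $\hat\eta$. Thus $\liminf_N\mathbb P(\hat M\ne M_0)>0$.
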